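# Interference Channel with Fading State Known at the Transmitters: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $K$-user real Gaussian interference channel whose state is its matrix of link gains. The gains are i.i.d. over links and time, with a bounded even density of finite variance, and all transmitters know them non-causally. If the receivers also know the state, interference alignment achieves $K/2$ degrees of freedom (DoF). We prove that if each receiver knows only its own incoming gains, the sum DoF lies between $K^{1/3}/8$ and $CK^{1/3}(\log K)^{5/3}$, where $C$ is an absolute constant. The upper bound holds for arbitrary codes. The lower bound needs only causal state information at the transmitters and none at the receivers. If each receiver is also given an optimally chosen description of the state at rate $\frac{\rho}{2}\log P$, where $P$ is the power and $1+\rho\le K^2$, the sum DoF is $((1+\rho)K)^{1/3}$ up to a polylogarithmic factor. DoF linear in $K$ require $\rho$ of order $K^2$, the size of the whole matrix. The constant $C$ is large, but a simpler bound shows that local knowledge at the receivers rules out $K/2$ for every $K\ge50$.

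## I. Introduction

A transmitter that knows the state of its channel in advance can often do as well as if the receiver knew it too. Gel'fand and Pinsker [1] found the single-user capacity with such knowledge, and Costa [2] showed that an additive Gaussian state then costs nothing. Zhang, Jiang and Cui [3] carried the question to the interference channel (IC), motivated by a multi-cell downlink in which the base stations know the state and the mobiles do not. They gave inner bounds for the general two-user discrete memoryless channel. For an additive Gaussian state, their benchmark was the channel whose receivers are informed as well. Later work [4], [5] found regimes in which that benchmark is met.

We ask the same question for $K$ users when the state is the matrix of link gains. The benchmark is then $K/2$ DoF, reached by the interference alignment schemes of Cadambe and Jafar [6] and of Nazer, Gastpar, Jafar and Vishwanath [7]. In both schemes every terminal knows every gain.

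Work on weakening that assumption has mostly concerned the transmitters. Davoodi and Jafar [8] proved that the DoF fall to one when the transmitters know the gains only to finite precision, and [9] studies linear alignment when they know only some of the gains. The limited-feedback schemes of [10], [11] broadcast the gains to the other receivers too, over a channel that stays fixed. A receiver can measure its own incoming links, but not the links into other receivers. We know of no published upper bound below $K/2$ for fully informed transmitters and receivers with this local knowledge.

This paper shows that under i.i.d. fading the answer is $K^{1/3+o(1)}$. Perfect state information at the transmitters therefore cannot replace global state information at the receivers. We also determine, up to polylogarithmic factors, how the DoF grow when the receivers are told more.

The achievable scheme combines ergodic alignment [7] with cooperative forwarding of the state, an idea used for multiple access in [12]. The converse uses the discretization of [13] and an entropy form of the aligned image set estimate of [8]. That estimate concerns inputs that are blind to the channel, whereas ours may depend on the channel arbitrarily. The main step is to show that a small random set of interferers nevertheless looks blind to a typical receiver. For this we adapt the pinning and entropy regularization arguments of [14]–[16], the principal partition of a submodular function [17], and random sampling in matroids [18]. All the versions we need are proved below.

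Section II gives the model, Section III the achievable scheme, and Section IV the upper bounds. Section V compares them and Section VI concludes. The longer proofs are in the appendices.

## II. Channel Model

There are $K\ge2$ transmitter–receiver pairs, and

$$Y_k(t)=\sum_{j=1}^K h_{kj}(t)X_j(t)+Z_k(t),\qquad t=1,\dots,n. \tag{1}$$

All quantities are real, and the noises are i.i.d. $\mathcal N(0,1)$. The gains are independent of the noises and i.i.d. over $k,j,t$. Their density is even, is bounded by $f_{\max}$, and has finite variance.

The state $S$ is the collection of all gains in the block. We write $h_k$ for row $k$, that is, all gains into receiver $k$. We write $h_B$ for the rows in a set $B$, and $h_{kJ}$ for the gains into receiver $k$ from the transmitters in $J$. Logarithms are to base 2.

The messages $W_1,\dots,W_K$ are uniform and independent of one another, of the state and of the noise. Transmitter $j$ maps $(W_j,S)$ to a codeword with $\sum_tX_j(t)^2\le nP$. There is no message sharing and no output feedback.

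Two parameters describe what the receivers know.

- The users form clusters of equal size $s$. Receiver $k$ knows the rows $h_{\mathcal C_k}$ of its cluster $\mathcal C_k\ni k$ exactly.
- Receiver $k$ also gets a description $M_k$. This is a function of $S$, chosen by the code designer, with at most $P^{\rho n/2}$ values, where $\rho\ge0$.

*Local knowledge* is the case $s=1$, $\rho=0$. Throughout, $\sigma=1+\rho$.

**Definition 1.** The sum capacity $C_\Sigma(P)$ is the supremum of the sum rates achievable with vanishing average error probability. The sum DoF is

$$D=\limsup_{P\to\infty}\frac{C_\Sigma(P)}{\frac12\log P}.$$

## III. Achievable Degrees of Freedom

The scheme aligns only $m$ users at a time. Afterwards all $K$ transmitters jointly tell each receiver the gains it needs.

**Theorem 1.** We have $D\ge s/2$, and for every $m\in\{1,\dots,K\}$,

$$D\ge\frac m2\min\Big\{1,\frac{\sigma K}{K+m^3}\Big\}. \tag{2}$$

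The bound (2) holds even if the transmitters know the state only causally and receiver $k$ has no state information other than $M_k$.

*Proof.* Fix $0<\tau<\min\{1,\sigma K/(K+m^3)\}$.

*Alignment phase.* Divide the first $\tau n$ slots into $K$ equal parts. In part $a$ only users $a,\dots,a+m-1 \pmod K$ are active. Round each gain among them to the midpoint of its cell in the grid $P^{-1/2}\mathbb Z$. The rounded matrix $(\hat h_{kj})$ has entropy at most $\frac{m^2}{2}\log P+O(1)$. It has the same law as its *complement*, obtained by negating the off-diagonal entries.

In the first half of a part, the active users send fresh symbols from random codebooks with entries uniform on $[-\sqrt P,\sqrt P]$. In each slot of the second half, they repeat the symbols of the earliest unpaired first-half slot whose rounded matrix is the complement of the current one. They stay silent if there is no such slot. By the law of large numbers, the fraction of unpaired slots vanishes as $n\to\infty$.

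A receiver that knows the rounded matrices adds its two outputs in each pair. It obtains $2\hat h_{kk}X_k$ plus a disturbance of second moment at most $m+2$. Given the rounded matrices, different pairs are independent channel uses. Since $|\hat h_{kk}|\ge|h_{kk}|/2$ and $\mathbb E\log|h_{kk}|>-\infty$, each pair carries $\frac12\log P-O(1)$ bits per active user. This gives $\tau m/2$ DoF.

*Forwarding phase.* Each receiver needs the rounded matrices of its own $m$ parts, which compress to $\tau m^3/K$ DoF. Up to $\rho$ of these go into $M_k$. The rest are known to all transmitters and are sent in the last $(1-\tau)n$ slots.

Let $\mathbf H(t)$ be the gain matrix and fix $\mu>0$. Let $c_k$ be a codeword for receiver $k$ with entries uniform on $[-\sqrt P/\mu,\sqrt P/\mu]$. The transmitters jointly send $\mathbf H(t)^{-1}c(t)$ if $\|\mathbf H(t)^{-1}\|_\infty\le\mu$, and zero otherwise. Receiver $k$ sees the memoryless channel $Y=\chi c_k+Z$, where $\chi$ is the indicator of that event. Its mutual information is at least

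$$I(c_k;Y\mid\chi)-1=\Pr(\chi=1)\tfrac12\log P-O(1).$$

As $\mu\to\infty$, this phase delivers $1-\tau$ DoF to every receiver. That suffices, because $\tau m^3/K<\rho+1-\tau$. This proves (2).

Running the alignment phase within one cluster needs no forwarding and gives $s/2$. ∎

*Remark 1.* The transmitters can cooperate fully on any signal that depends only on the state. The active interference cancellation of [3] uses this freedom to reduce an additive state. Here it is used to describe the state to $K$ receivers at once.

## IV. Upper Bounds

### A. Two Basic Lemmas

By symmetry and time sharing, all users may be given the same rate. Put $d=D/K$ and $b=\lceil\frac12\log P\rceil$. Take a sequence of codes with $P,n\to\infty$, vanishing error probability, and rate $(d+o(1))b$ per user.

From now on, **information is measured in units of $nb$ bits**. The terms $o(1)$ vanish along this sequence for fixed $K$, $\rho$ and gain density, uniformly over the auxiliary variables.

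A *profile* is a vector $\beta\in\{0,\dots,b\}^n$, with size $|\beta|=\sum_t\beta_t/(nb)$. The order $\le$, the minimum $\wedge$ and the maximum $\vee$ are coordinatewise. For a real sequence $x$, define

$$\langle x\rangle_\beta=\big(\beta,\ (\lfloor x(t)/2^{\beta_t}\rfloor)_{t\le n}\big).$$

Thus $\langle x\rangle_\beta$ is $x$ with its lowest $\beta_t$ binary levels erased at time $t$. A *random profile* may depend arbitrarily on all other variables. We use three elementary facts.

- **(F1)** A random profile has entropy at most $\log(b+1)/b$. Conditioning on it changes any entropy or mutual information by $o(1)$.
- **(F2)** An integer sequence $a$ with $\frac1n\sum_t\mathbb E|a(t)|=O(2^u)$, $u\ge0$, has entropy at most $u/b+o(1)$. In particular, rounding errors of bounded mean cost $o(1)$.
- **(F3)** If $\beta\le\beta'$, then $\langle x\rangle_\beta$ and $\beta'$ determine $\langle x\rangle_{\beta'}$, and $H(\langle x\rangle_\beta\mid\langle x\rangle_{\beta'})\le\mathbb E(|\beta'|-|\beta|)+o(1)$.

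The first lemma lets us switch off any set of interferers. The price is one extra unit of state information, and this information does not depend on the set.

**Lemma 1.** There are sequences $U_j\in\{0,\dots,2^b-1\}^n$, each a function of $(W_j,S)$, and discrete functions $G_k$ of $S$ with $H(G_k)\le\sigma+o(1)$, with the following property. Put

$$V_k^A(t)=\sum_{j\in A}h_{kj}(t)U_j(t),\qquad O_k=(h_{\mathcal C_k},G_k).$$

Then for every set $A$ of users and every $k\in A$,

$$d\le I(W_k;\lfloor V_k^A\rfloor\mid O_k)+o(1). \tag{3}$$

The proof is in Appendix A. By (F2), $H(\lfloor V_k^A\rfloor)\le1+o(1)$, so $d\le1$.

The second lemma bounds the entropy of the interference between two profiles. It has two penalty terms, one for what the receiver knows about the inputs and one for what the conditioning reveals about the gains.

**Lemma 2.** Let $k\in A$ and $J\subseteq A\setminus\{k\}$, and let $T^-\le T$ be random profiles. Let $F$ be a random variable with $I(h_{kJ};F)<\infty$. Let $\Omega$ be a random variable that determines $h_k$ and $\lfloor V_k^{A\setminus J}\rfloor$. Then there is a random profile $\beta$ with $T^-\le\beta\le T$ such that

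$$\begin{aligned}H(\langle V_k^A\rangle_{T^-}\mid\langle V_k^A\rangle_T,F,\Omega)\ \ge\ & H(\langle U_J\rangle_\beta\mid\langle U_J\rangle_T,F)+\mathbb E(|\beta|-|T^-|)\\&-2I(\langle U_J\rangle_{T^-};\Omega\mid F)-I(h_{kJ};F)-o(1).\end{aligned} \tag{4}$$

The proof is in Appendix B. The last penalty is small for a small random set $J$. Since the gains are independent,

$$I(h_{kJ};F)\le\sum_{j\in J}I(h_{kj};F\mid h_{k1},\dots,h_{k,j-1}).$$

Hence, if $F$ does not depend on $J$ and $\Pr(j\in J)\le p$ for every $j$, then

$$\mathbb E_J\,I(h_{kJ};F)\le p\,I(h_k;F). \tag{5}$$

### B. A Square-Root Bound

We first apply the lemmas to all signal levels at once. The result has small constants but not the right exponent.

**Theorem 2.** If $s=1$, then

$$D\le K\sqrt{\frac{2(6+\rho)}{K-1}}. \tag{6}$$

In particular, under local knowledge $D<K/2$ for every $K\ge50$.

*Proof.* Put $\Omega_k=(O_k,W_k,U_k)$. Let $B$, $J$ and $\{k\}$ be disjoint, with $|B|=m$ and $|J|=\nu$, and put $F=(\Omega_l)_{l\in B}$. Define

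$$\Gamma(J\mid F)=\inf_\beta\big\{H(\langle U_J\rangle_\beta\mid F)+\mathbb E|\beta|\big\}\in[0,1],$$

where the infimum is over random profiles.

Let $A=J\cup\{k\}$. By (F2) and (F3), $H(\lfloor V_k^A\rfloor\mid O_k,F)\le\Gamma(A\mid F)+o(1)$. Since $W_k$ is independent of $(O_k,F)$, we may add $F$ to the conditioning in (3). Lemma 2 with $T^-\equiv0$, $T\equiv b$ and $\Omega=\Omega_k$ then gives

$$d\le\Gamma(J\cup\{k\}\mid F)-\Gamma(J\mid F)+2I(U_J;\Omega_k\mid F)+I(h_{kJ};F)+o(1).$$

Average over all choices of $(B,J,k)$. Then average over $0\le m<m_0$ and $0\le\nu<\nu_0$, where

$$m_0=\lfloor K/2\rfloor,\qquad\nu_0=\Big\lceil\sqrt{2(K-1)/(\sigma+5)}\Big\rceil.$$

These sizes are feasible because $m_0+\nu_0-1\le K$. We bound the three contributions in turn.

The difference of the $\Gamma$ terms telescopes in $\nu$ and contributes at most $1/\nu_0$.

For fixed $\nu$, the term $2I(U_J;\Omega_k\mid F)$ telescopes in $m$. Since $H(U_J)\le\nu$, it contributes at most $2\nu/m_0\le4\nu/(K-1)$.

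The rows are independent, so $\sum_{k\notin B}I(h_k;F)\le H(G_B,U_B)\le m(\sigma+1)+o(1)$. By (5), the last term therefore averages, up to $o(1)$, to at most

$$\frac{\nu}{K-m-1}\cdot\frac{m(\sigma+1)}{K-m}\le\frac{4\nu m(\sigma+1)}{K^2}.$$

Its mean over $m$ is at most $\nu(\sigma+1)/K$.

Altogether $d\le\frac1{\nu_0}+\frac{(\nu_0-1)(\sigma+5)}{2(K-1)}$, which gives (6). ∎

### C. The Cube-Root Bound

Treating the signal levels separately yields the main result.

**Theorem 3.** Let $L=\lceil\log(8K/D)\rceil$. Then

$$D\le\max\big\{17000\,sL^4,\ \ 260\,(\sigma K)^{1/3}L^{5/3}\big\}. \tag{7}$$

*Remark 2.* The proof is in Appendix C. Ignoring logarithms, it runs as follows.

Switch off all interferers except a random fraction $p\approx1/D$. Their total rate is enough to fill a receiver's signal space unless they align.

Next reveal the knowledge $O_l$ of one receiver after another. After about $1/d$ steps, a further receiver adds less than $d$ about the sampled inputs. What has been revealed carries about $\sigma/d$ units of information on the remaining rows, so only about $p\sigma/(dK)$ concerns the sampled links into a typical receiver.

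By Lemma 2, that receiver has room for rate $d$ only if $d\lesssim p\sigma/(dK)$, which is $D^3\lesssim\sigma K$.

The difficulty is that the inputs may carry far more entropy about the state than about the messages, and that this entropy may be spread unevenly over times and levels. The proof therefore samples denser layers at lower rates.

## V. Comparison of the Bounds

**Corollary 1.** There is an absolute constant $C$ such that, for $s=1$ and $\sigma\le K^2$,

$$\tfrac18(\sigma K)^{1/3}\le D\le C(\sigma K)^{1/3}\Big(\log\frac{2K^2}{\sigma}\Big)^{5/3}.$$

For any cluster size $s$ and $\sigma\le K^2$,

$$\tfrac18\max\{s,(\sigma K)^{1/3}\}\le D\le C\max\{s,(\sigma K)^{1/3}\}(\log K)^4.$$

*Proof.* Taking $m=\lfloor(\sigma K)^{1/3}\rfloor$ in Theorem 1 gives the lower bounds. They imply $L\le7\log(2K^2/\sigma)$. Now apply (7). For $s=1$, its first term is absorbed into the second because $L^{7/3}=O(K^{1/3})$. ∎

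**Corollary 2.** Let $s=1$ and $0<\epsilon\le1/2$. There is a constant $c(\epsilon)>0$ such that, for all sufficiently large $K$, $D\ge\epsilon K$ requires $\rho\ge c(\epsilon)K^2$. Conversely, $\rho=K^2$ achieves $K/2$.

*Proof.* If $D\ge\epsilon K$, then $L\le\lceil\log(8/\epsilon)\rceil$ in (7). For the converse statement, take $m=K$ in (2). ∎

The resulting growth rates are listed below. They are the same for causal and non-causal global state information at the transmitters.

| State information at each receiver | Sum DoF |
|---|---|
| None | $K^{1/3+o(1)}$ |
| Its own row | $K^{1/3+o(1)}$ |
| The rows of a cluster of size $K^a$, $0\le a\le1$ | $K^{\max\{a,1/3\}+o(1)}$ |
| Its own row and a description with $\sigma=K^a$, $0\le a\le2$ | $K^{(1+a)/3+o(1)}$ |

## VI. Conclusion

On the real Gaussian IC with i.i.d. fading, fully informed transmitters and locally informed receivers, the sum DoF grows as the cube root of the number of users, up to a polylogarithmic factor. Aligning small groups and forwarding their gains is optimal to that accuracy.

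We have not removed the polylogarithmic factor, and the constants in Theorem 3 are large. The exact DoF for small $K$, including $K=3$, remains open. So does the case of gains that stay constant over several slots, since Lemma 2 uses fresh gains in every slot.

## Appendix A: Proof for Lemma 1

For a message tuple $w^\circ$ and a set $A$, consider sending $W_j$ for $j\in A$ and $w_j^\circ$ for $j\notin A$. If $w^\circ$ is drawn uniformly, the transmitted tuple is uniform for each $A$. Some fixed $w^\circ$ therefore makes all $2^K$ error probabilities at most $2^K$ times that of the code, which is $o(1)$.

Let $X_j^\circ$ be the codeword for $(w_j^\circ,S)$, and put

$$Y_k^\circ=\sum_jh_{kj}X_j^\circ,\qquad G_k=(M_k,\lfloor Y_k^\circ\rfloor).$$

These are functions of $S$. The Cauchy–Schwarz inequality and (F2) give $H(G_k)\le\sigma+o(1)$.

Write $\lfloor X_j-X_j^\circ\rfloor=U_j+2^bQ_j$, with $Q_j$ integer and $0\le U_j(t)<2^b$. By (F2), $H(Q_j)=o(1)$. In the experiment indexed by $A$, receiver $k$ observes

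$$Y=\lfloor Y_k^\circ\rfloor+\lfloor V_k^A\rfloor+2^b\sum_{j\in A}h_{kj}Q_j+E+Z_k,$$

where $E$ is a function of the messages and the state, and $|E(t)|\le2+\sum_j|h_{kj}(t)|$. Fano's inequality gives

$$d\le I(W_k;\lfloor V_k^A\rfloor\mid O_k)+H(Q_A)+I(W_k;E+Z_k\mid\lfloor V_k^A\rfloor,Q_A,O_k)+o(1).$$

The last mutual information is at most the differential entropy of $E+Z_k$ minus that of $Z_k$. This is $O(n)$ bits, or $o(1)$ in our units. ∎

## Appendix B: Proof for Lemma 2

For $j\in J$ put $x_j(t)=\lfloor U_j(t)/2^{T_t^-}\rfloor$, and let $x=(x_j)_{j\in J}$. Write

$$v(t)=\Big\lfloor\sum_{j\in J}h_{kj}(t)x_j(t)\Big\rfloor,\qquad F^+=(F,T^-,T,\langle U_J\rangle_T),\qquad\iota=I(\langle U_J\rangle_{T^-};\Omega\mid F).$$

Up to rounding errors of bounded mean, $(F^+,\Omega)$ determines $\langle V_k^A\rangle_T$, and $(\langle V_k^A\rangle_{T^-},\Omega)$ determines $v$. The left side of (4) is therefore at least $H(v\mid F^+,\Omega)-o(1)$.

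Draw $\hat x$ as a conditionally independent copy of $x$ given $(v,F^+,\Omega)$. Since $v$ is a function of $(x,\Omega)$,

$$\begin{aligned}H(v\mid F^+,\Omega)&=H(x\mid F^+,\Omega)-H(\hat x\mid x,F^+,\Omega)\\&\ge H(x\mid F^+)-\iota-H(\hat x\mid x,F^+,h_{kJ})-o(1)\\&=\big[H(x\mid F^+)-H(\hat x\mid x,F^+)\big]+I(h_{kJ};\hat x\mid x,F^+)-\iota-o(1).\end{aligned} \tag{8}$$

Let $\eta_t$ be the least nonnegative integer such that $|x_j(t)-\hat x_j(t)|\le2^{\eta_t}$ for all $j\in J$, and put $\beta=T^-+\eta$. Both copies are consistent with $\langle U_J\rangle_T$, so $\beta\le T$.

The entries of $\lfloor\hat x/2^\eta\rfloor$ and $\lfloor x/2^\eta\rfloor$ differ by at most one. Moreover, $x$ and $\hat x$ are exchangeable given $(F^+,\eta)$. Hence

$$H(\hat x\mid x,F^+)\le H(\hat x\mid\eta,\lfloor\hat x/2^\eta\rfloor,F^+)+o(1)=H(x\mid\langle U_J\rangle_\beta,F^+)+o(1).$$

The bracket in (8) is thus at least $H(\langle U_J\rangle_\beta\mid\langle U_J\rangle_T,F)-o(1)$.

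The two copies produce the same $v$, so

$$\Big|\sum_{j\in J}h_{kj}(t)\big(x_j(t)-\hat x_j(t)\big)\Big|<1\qquad\text{for all }t.$$

If $\eta_t\ge1$, some coefficient exceeds $2^{\eta_t-1}$ in magnitude. Given the other gains, the corresponding gain is then confined to an interval of length at most $4\cdot2^{-\eta_t}$. So, given $(x,\hat x)$, the gains $h_{kJ}$ lie in a set whose prior probability is at most

$$\prod_t\big(\max\{1,4f_{\max}\}\,2^{-\eta_t}\big).$$

A law supported on a set of prior probability $q$ has divergence at least $\log(1/q)$ from the prior. Therefore $I(h_{kJ};x,\hat x,F^+)\ge\mathbb E|\eta|-o(1)$.

On the other hand, $I(h_{kJ};x,F^+)\le I(h_{kJ};F)+\iota+o(1)$. Subtracting gives

$$I(h_{kJ};\hat x\mid x,F^+)\ge\mathbb E(|\beta|-|T^-|)-I(h_{kJ};F)-\iota-o(1).$$

Substituting both estimates into (8) proves (4). ∎

## Appendix C: Proof for Theorem 3

We have $L\ge3$ and $8/d\le2^L<16/d$. Set

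$$\lambda=8L,\qquad\Lambda=(L+1)\lambda\le11L^2,\qquad\kappa=\frac{d}{768\,\sigma L^2},\qquad p_i=\frac{2^i\lambda}{K}\quad(0\le i\le L).$$

We may assume $D>17000\,sL^4$. Then $p_L<128L/D\le1/2$.

### 1) Choice of side information

A *genie* is a variable $F=(h_B,\Theta)$, where $B$ is a fixed set of rows, $\Theta$ is discrete, and $(S,\Theta)$ is independent of the messages. Its cost is

$$c(F)=\frac\sigma s|B|+H(\Theta\mid h_B).$$

For a fixed profile $\beta$, let $r_j(\beta)$ be $-\frac1{nb}\log$ of the conditional probability, given $F$, of the realized value of $\langle U_j\rangle_\beta$. The random function $r_j$ is nonincreasing and vanishes at $\beta\equiv b$. Given $(S,F)$, the functions $r_1,\dots,r_K$ are independent.

For every random profile $\beta$,

$$\mathbb E\,r_j(\beta)=H(\langle U_j\rangle_\beta\mid F)+o(1). \tag{9}$$

Indeed, the probabilities defining $r_j$ dominate the conditional mass function of $\langle U_j\rangle_\beta$, which gives "$\le$". Summed over all profiles and values they equal $(b+1)^n$, so Gibbs' inequality gives "$\ge$".

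Let $\varepsilon_j\ge0$ be the least number such that, for all profiles,

$$\begin{aligned}r_j(\beta\wedge\beta')+r_j(\beta\vee\beta')&\le r_j(\beta)+r_j(\beta')+\varepsilon_j,\\r_j(\beta)-r_j(\beta')&\le|\beta'|-|\beta|+\varepsilon_j\qquad(\beta\le\beta').\end{aligned} \tag{10}$$

Apply (9) to the random pairs that attain the largest violations. Submodularity of entropy, (F1) and (F3) give $\mathbb E\,\varepsilon_j=o(1)$.

Put $\bar r(\beta)=\sum_j\mathbb E[r_j(\beta)\mid S,F]$, and define

$$\Psi(F)=\mathbb E\min_{0=T_0\le T_1\le\dots\le T_L}\ \sum_{i=0}^L\big(p_i\bar r(T_i)+\lambda|T_i|\big).$$

Taking $T_1=\dots=T_L\equiv b$ shows that $0\le\Psi(F)\le\Lambda$.

Fix a genie for which $\Psi(F)+\kappa c(F)$ is within $1/b$ of its infimum. Let $T_0,\dots,T_L$ be a minimizing chain, chosen as a function of $(S,F)$. Comparison with the empty genie gives

$$c(F)\le\Lambda/\kappa+o(1)\le8448\,\sigma L^4/d+o(1). \tag{11}$$

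By our assumption on $D$, it follows that $|B|\le K/2$ far enough along the sequence of codes.

Changing a single profile of the minimizing chain gives

$$p_i\big(\bar r(\beta)-\bar r(T_i)\big)\ge\lambda(|T_i|-|\beta|)\quad\text{for }T_{i-1}\le\beta\le T_i,\qquad\qquad p_L\bar r(T_L)\le\lambda. \tag{12}$$

Finally, let $\Delta$ be any discrete variable. Generate $U_j'$ from $S$ using fresh messages independent of $(S,F,\Delta)$. With respect to these messages, $F'=(F,h_{\mathcal C_k},\Delta)$ is a genie of cost at most $c(F)+\sigma+H(\Delta\mid F)$. Bound $\Psi(F')$ from above by using the chain $T_0,\dots,T_L$. The choice of $F$ and (9) then give, for every $k$,

$$\sum_{i=0}^Lp_i\sum_jI(\langle U_j'\rangle_{T_i};h_{\mathcal C_k},\Delta\mid F)\le\kappa\big(\sigma+H(\Delta\mid F)\big)+o(1). \tag{13}$$

### 2) A sampling lemma

Inequality (12) says that a sample of users at rate $p_i$ has, on average, ample entropy above any fixed profile in layer $i$. We need this for all profiles at once.

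Consider functions on the profiles $\alpha\le\alpha^*$, for a fixed profile $\alpha^*$. Call $f$ *$\varepsilon$-regular* if $f(0)=0$, $f$ is nondecreasing, and

$$f(\alpha\vee\alpha')+f(\alpha\wedge\alpha')\le f(\alpha)+f(\alpha')+\varepsilon,\qquad f(\alpha')-f(\alpha)\le|\alpha'|-|\alpha|+\varepsilon\quad(\alpha\le\alpha').$$

**Lemma 3.** Let $(f_j,\varepsilon_j)$, $1\le j\le K$, be independent random pairs such that $f_j$ is $\varepsilon_j$-regular. Let $0<p\le1$, and suppose $p\sum_j\mathbb Ef_j(\alpha)\ge\lambda|\alpha|$ for all $\alpha$. Let $J$ contain each index with probability $p$, independently of everything else. Then

$$\mathbb E\max_\alpha\Big[2|\alpha|-\sum_{j\in J}f_j(\alpha)\Big]\le8e^{-\lambda/4}+12K\sum_j\mathbb E\,\varepsilon_j.$$

*Proof.* Put $\varepsilon=\sum_j\varepsilon_j$ and $f_J=\sum_{j\in J}f_j$. For a nonnegative function $f$ with $f(0)=0$, define

$$g_\theta(f)=\max_\alpha\big[\theta|\alpha|-f(\alpha)\big],\qquad\Phi(f)=\sum_{\theta=1}^\infty2^{-\theta}g_\theta(f)\in[0,2].$$

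Let $a_\theta$ attain $g_\theta(f)$. Then $g_0=0$ and $|a_\theta|\ge g_\theta-g_{\theta-1}$, so

$$\sum_{\theta\ge1}2^{-\theta-1}|a_\theta|\ge\Phi(f)/4. \tag{14}$$

Now let $f$ be a sum of some of the $f_j$, and let $u$ be $\varepsilon_u$-regular. For any $\alpha$, put $y=|\alpha\vee a_\theta|-|\alpha|=|a_\theta|-|\alpha\wedge a_\theta|$. Regularity and the optimality of $a_\theta$ give

$$u(\alpha)\ge u(a_\theta)-y-\varepsilon_u,\qquad f(\alpha\vee a_\theta)-f(\alpha)\le f(a_\theta)-f(\alpha\wedge a_\theta)+\varepsilon\le\theta y+\varepsilon.$$

Comparing $\alpha$ with $\alpha\vee a_\theta$ therefore shows that $g_{\theta+1}(f+u)\le g_{\theta+1}(f)-u(a_\theta)+\varepsilon+\varepsilon_u$. Hence

$$\Phi(f)-\Phi(f+u)\ge\sum_{\theta\ge1}2^{-\theta-1}u(a_\theta)-\varepsilon-\varepsilon_u. \tag{15}$$

If $u'$ is also regular, then

$$\Phi(f)-\Phi(f+u')\ge\Phi(f+u)-\Phi(f+u+u')-\varepsilon. \tag{16}$$

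To see this, take maximizers $\alpha$ for $g_\theta(f+u)$ and $\alpha'$ for $g_\theta(f+u')$. Use $\alpha\vee\alpha'$ in $g_\theta(f)$ and $\alpha\wedge\alpha'$ in $g_\theta(f+u+u')$.

Let $\psi(q)=\mathbb E\,\Phi(f_J)$ when the sampling rate is $q$, and let $f_j'$ be independent copies of the $f_j$. Then

$$\begin{aligned}-\psi'(q)&=\sum_j\mathbb E\big[\Phi(f_{J\setminus j})-\Phi(f_{J\setminus j}+f_j')\big]\\&\ge\sum_j\mathbb E\big[\Phi(f_J)-\Phi(f_J+f_j')\big]-K\,\mathbb E\varepsilon\\&\ge\frac{\lambda}{4p}\psi(q)-3K\,\mathbb E\varepsilon.\end{aligned}$$

The first inequality is (16). The second uses (15), the hypothesis and (14), since the maximizers for $f_J$ are independent of the $f_j'$. Thus $\psi(p)\le2e^{-\lambda/4}+3K\,\mathbb E\varepsilon$. The lemma follows from $g_2\le4\Phi$. ∎

### 3) The sampled interferers

Fix $k\notin B$. Give the users independent labels $\zeta_j$, uniform on $[0,1]$, and put

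$$J_i=\{j\ne k:\zeta_j\le p_i\},\qquad A=J_L\cup\{k\},\qquad V=V_k^A.$$

Information quantities below are computed for fixed labels, and $\mathbb E_\zeta$ averages them over the labels. For $1\le i\le L$ define

$$\xi_{ij}=\langle U_j\rangle_{T_{i-1}},\qquad\Omega^{(i)}=(O_k,W_k,\lfloor V_k^{A\setminus J_i}\rfloor),$$

$$\gamma_i=\mathbb E\max_{T_{i-1}\le\beta\le T_i}\Big[|T_i|-|\beta|-\sum_{j\in J_i}\big(r_j(\beta)-r_j(T_i)\big)\Big],$$

$$\ell_i=\sum_{j\in J_i}I(\xi_{ij};\Omega^{(i)},\xi_{i,J_i\setminus j}\mid F).$$

Here $\gamma_i$ measures how far the sample falls short of filling layer $i$. The quantity $\ell_i$ measures the dependence of the sampled inputs on one another and on the receiver's knowledge.

To bound $\gamma_i$, condition on $(S,F)$ and apply Lemma 3 to $f_j(\alpha)=r_j(T_i-\alpha)-r_j(T_i)$ with $\alpha^*=T_i-T_{i-1}$. Its hypotheses hold by (10) and (12). Leaving out user $k$ loses at most $f_k(\alpha)\le|\alpha|+\varepsilon_k$, and the factor 2 in the lemma absorbs the term $|\alpha|$. So

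$$\mathbb E_\zeta\gamma_i\le8e^{-\lambda/4}+o(1). \tag{17}$$

To bound $\ell_i$, put

$$\delta_j=I(\langle U_j'\rangle_{T_{i-1}};\Omega^{(i)},\xi_{i,J_i}\mid F).$$

When $j\in J_i$, the tuple $(S,F,\Omega^{(i)},\xi_{i,J_i\setminus j})$ is independent of $W_j$. It also coincides with the tuple $(S,F,\Omega^{(i)},\xi_{i,J_i})$ obtained by raising $\zeta_j$ above $p_L$. Hence the mean contribution of a user $j\ne k$ to $\ell_i$ is

$$p_i\,\mathbb E_\zeta[\delta_j\mid\zeta_j>p_L]\le2p_i\,\mathbb E_\zeta\delta_j=4p_{i-1}\mathbb E_\zeta\delta_j.$$

Apply (13) with $\Delta=(G_k,W_k,\lfloor V_k^{A\setminus J_i}\rfloor,\xi_{i,J_i})$. By Lemma 1 and (9),

$$\mathbb E_\zeta H(\Delta\mid F)\le\sigma+2+2p_{i-1}\mathbb E\,\bar r(T_{i-1})+o(1).$$

Since $\sum_ip_i\,\mathbb E\,\bar r(T_i)\le\Psi(F)\le\Lambda$, summing over the layers gives

$$\sum_{i=1}^L\mathbb E_\zeta\ell_i\le4\kappa\big((2\sigma+2)L+2\Lambda\big)+o(1)\le96\kappa\sigma L^2+o(1)=\frac d8+o(1). \tag{18}$$

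### 4) Bounding the rate

Apply Lemma 2 with $(T^-,T,J,\Omega)=(T_{i-1},T_i,J_i,\Omega^{(i)})$, and let $\beta$ be the resulting profile. Define the total correlation

$$\omega_i=\sum_{j\in J_i}H(\xi_{ij}\mid F)-H(\xi_{i,J_i}\mid F)\ge0.$$

The chain rule gives $\omega_i+I(\xi_{i,J_i};\Omega^{(i)}\mid F)\le\ell_i$.

Given $\beta$, each $\langle U_j\rangle_\beta$ is a function of $\xi_{ij}$. By (F1) and data processing, their total correlation given $F$ is at most $\omega_i+o(1)$. Together with (9), this yields

$$H(\langle U_{J_i}\rangle_\beta\mid\langle U_{J_i}\rangle_{T_i},F)\ge\mathbb E\sum_{j\in J_i}\big(r_j(\beta)-r_j(T_i)\big)-\omega_i-o(1).$$

Insert this into (4), use the definition of $\gamma_i$, and drop some conditioning on the left:

$$H(\langle V\rangle_{T_{i-1}}\mid\langle V\rangle_{T_i},W_k,O_k)\ge\mathbb E(|T_i|-|T_{i-1}|)-\gamma_i-2\ell_i-I(h_{kJ_i};F)-o(1).$$

By (F1) and (F3), the left sides sum to $H(\lfloor V\rfloor\mid\langle V\rangle_{T_L},W_k,O_k)+o(1)$. Also $H(\lfloor V\rfloor\mid\langle V\rangle_{T_L})\le\mathbb E|T_L|$. Therefore

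$$I(W_k;\lfloor V\rfloor\mid\langle V\rangle_{T_L},O_k)\le\sum_{i=1}^L\big(\gamma_i+2\ell_i+I(h_{kJ_i};F)\big)+o(1). \tag{19}$$

For the levels above $T_L$, the independence of $W_k$ from $(S,F,(W_j)_{j\ne k})$ gives

$$I(W_k;\langle V\rangle_{T_L}\mid O_k)\le H(\langle V\rangle_{T_L}\mid S,F,(W_j)_{j\ne k})\le\mathbb E\,r_k(T_L)+o(1). \tag{20}$$

The last step uses (9) and the fact that, under this conditioning, $\langle U_k\rangle_{T_L}$ determines $\langle V\rangle_{T_L}$ up to rounding.

Add (19) and (20), apply (3), and average over the labels. By (5), (17), (18) and $\sum_ip_i\le2p_L$,

$$d\le\mathbb E\,r_k(T_L)+8Le^{-2L}+\frac d4+2p_LI(h_k;F)+o(1).$$

Now average over the receivers $k\notin B$, of which there are at least $K/2$. By (12), $\sum_k\mathbb E\,r_k(T_L)\le\lambda/p_L=2^{-L}K$. Since the rows are independent, $\sum_{k\notin B}I(h_k;F)\le H(\Theta\mid h_B)\le c(F)$. Using (11) and passing to the limit,

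$$d\le2^{1-L}+8Le^{-2L}+\frac d4+\frac4K\cdot\frac{128L}{dK}\cdot\frac{8448\,\sigma L^4}{d}.$$

For $L\ge3$ we have $8Le^{-2L}\le2^{1-L}\le d/4$, so the last term is at least $d/4$. This gives

$$K^2d^3\le16\cdot128\cdot8448\,\sigma L^5\le260^3\,\sigma L^5.$$

Since $D=Kd$, we obtain $D\le260(\sigma K)^{1/3}L^{5/3}$. ∎
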